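\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\bfr}{\boldsymbol{r}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\hg}{\widehat{\boldsymbol{g}}}
\newcommand{\Eff}{E_{\bff\!\bff}}
\newcommand{\Egf}{E_{\bfg\bff}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\pf}{\noindent{\bf Proof}\quad}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Almost sure convergence of the optimal linear filter in Hilbert space}
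\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bff$ and $\bfg$ be square-integrable, zero-mean, random vectors in Hilbert spaces, and let $\hg_n$ be the optimal linear estimate of $\bfg$ from $n$ coordinates of $\bff$. We determine exactly which covariance operators force these estimates to converge almost surely. This is the Menshov--Rademacher problem for series of uncorrelated random vectors with prescribed covariance operators $C_n$. We give a necessary and sufficient condition for convergence in a given order and another for convergence in every order. When the $C_n$ have rank one, as they do for Karhunen--Lo\`eve truncation, some order guarantees convergence if and only if $\sum_n \tr[C_n(\log C-\log C_n)^2]<\infty$, where $C=\sum_n C_n$. If a condition fails then the corresponding estimates diverge almost surely for some bounded pair $(\bff,\bfg)$. Two examples show that the mean square errors alone cannot decide the matter.
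\end{abstract}

\section{Introduction}
\label{intro}

Anyone who estimates a hidden random function $\bfg$ from an observed random function $\bff$ has a single realization $\bff(\omega)$ to work with, and can process only finitely many of its coordinates. Howlett and Torokhti \cite{ht} showed that $\Egf\Eff^{\dag}$ gives the optimal linear estimate from each partial sum of the Karhunen--Lo\`eve series for $\bff$, even when the generalized inverse $\Eff^{\dag}$ is unbounded. These estimates converge in mean square, and so a subsequence converges almost surely. It does not follow that the estimates computed from $\bff(\omega)$ settle down as coordinates are added. The designer of the filter knows only the covariance operators, and so we ask what those operators can guarantee.

\begin{prob}
\label{p1}
Let $H,K$ be separable complex Hilbert spaces and let $P_1\le P_2\le\cdots$ be orthogonal projections of finite rank on $H$. For zero-mean $\bff\in L^2(\Omega,H)$ and $\bfg\in L^2(\Omega,K)$ write $\Egf x=\E[\langle x,\bff\rangle\bfg]$ and let
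$$
\hg_n=X_n\bff,\qquad X_n=\Egf(P_n\Eff P_n)^{\dag},
$$
be the optimal linear estimate of $\bfg$ from $P_n\bff$. Find necessary and sufficient conditions on $\Eff$ and $\Egf$ under which $\hg_n$ converges almost surely for every pair with these covariance operators. \fin
\end{prob}

When $K=\mathbb C$ this is the classical coefficient problem for orthogonal series. When $K$ is infinite dimensional the directions of the terms matter as well as their sizes. We will see that the logarithm of the number of terms, which governs the classical theory, must be replaced by a logarithmic measure of how much the terms overlap.

\subsection{A basic formulation of the problem.}

For each $y\in K$ the variable $\langle\hg_n,y\rangle$ is the orthogonal projection of $\langle\bfg,y\rangle$ onto $\{\langle\bff,x\rangle\mid x\in P_nH\}$. These spaces increase with $n$. Hence the increments $\bfu_n=\hg_n-\hg_{n-1}$, where $\hg_0=0$ and $X_0=0$, satisfy
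\begin{equation}
\label{adm}
\E[\bfu_n]=0,\qquad E_{\bfu_n\bfu_n}=C_n,\qquad E_{\bfu_m\bfu_n}=0\quad(m\ne n)
\end{equation}
with $C_n=(X_n-X_{n-1})E_{\bff\bfg}$ and $\sum_n\tr C_n\le\E[\|\bfg\|^2]$. Suppose, as in \cite{ht}, that $P_n$ projects onto the first $n$ orthonormal eigenvectors $x_1,\ldots,x_n$ of $\Eff$, with eigenvalues $\lambda_j>0$. Then
\begin{equation}
\label{kl}
C_n=\lambda_n^{-1}(\Egf x_n)(\Egf x_n)^*,
\end{equation}
where $ss^*$ denotes the operator $y\mapsto\langle y,s\rangle s$. From now on we allow the $C_n$ to be any positive operators on $K$, of any rank, such that $C=\sum_nC_n$ has finite trace $\sigma^2>0$. Zero terms may be discarded.

\begin{defn}
A sequence $\{\bfu_n\}$ on any probability space is admissible if it satisfies (\ref{adm}). We call $\{C_n\}$ a convergence sequence if $\sum_n\bfu_n$ converges almost surely in $K$ for every admissible sequence. \fin
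\end{defn}

Diagonalize each operator in the form $C_n=\sum_{t(j)=n}s_js_j^*$. Here $j$ runs through a countable set $J$, the integer $t(j)$ records the term to which $j$ belongs, and the non-zero vectors $s_j$ belonging to any one term are mutually orthogonal. The numbers $d_j=\|s_j\|^2$ are the positive eigenvalues of the operators $C_n$. The admissible sequences are exactly those of the form
$$
\bfu_n=\textstyle\sum_{t(j)=n}\xi_js_j
$$
where $\xi=\{\xi_j\}_{j\in J}$ is an orthonormal system of zero-mean scalar random variables. To see this take $\xi_j=\langle\bfu_{t(j)},s_j\rangle/d_j$.

\subsection{The definitive quantities.}

Let $S:\ell^2(J)\to K$ be the Hilbert--Schmidt operator with columns $s_j$, so that $SS^*=C$. Let $G=S^*S$ be the Gram matrix and let $\Pi_n$ be the coordinate projection onto $\{j\mid t(j)\le n\}$. Our first quantity is the largest possible size of the maximal function,
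$$
M^2=\sup\,\E\big[\textstyle\sup_n\|\bfu_1+\cdots+\bfu_n\|^2\big],
$$
where the outer supremum is over admissible sequences. We write $M_*$ for the supremum of $M$ over all rearrangements of $\{C_n\}$.

The other two quantities do not depend on the order of the terms. Let $e_a$ be orthonormal eigenvectors of $C$ with eigenvalues $\gamma_a>0$, spanning the closure of its range. Put
\begin{equation}
\label{defV}
p_{aj}=|\langle s_j,e_a\rangle|^2,\qquad L_{aj}=\log(\gamma_a/d_j),\qquad \cV=\textstyle\sum_{a,j}p_{aj}L_{aj}^2 .
\end{equation}
This gives a precise meaning to $\cV=\sum_n\tr[C_n(\log C-\log C_n)^2]$.

Next we group together eigenvalues of similar size. For $v\in\mathbb Z$ and $x\ge0$ let
$$
J_v=\{j\mid 2^{-v-1}<d_j\le2^{-v}\},\quad D_v=\sum_{j\in J_v}s_js_j^*,\quad
T(x)=\sum_vD_v\,1_{(e^x,\infty)}(2^vD_v).
$$
Each class $J_v$ is finite. Roughly speaking, $T(x)$ is the part of $C$ that lies in directions covered more than $e^x$ times by vectors of a single class. The fidelity of two positive nuclear operators is $\Phi(\tau,T)=\tr[(\tau^{1/2}T\tau^{1/2})^{1/2}]$. We define
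\begin{equation}
\label{defU}
\cU=\sup\Big\{\int_0^\infty\Phi(\tau,T(x))\,dx\ \Big|\ \tau\ge0,\ \tr\tau=1\Big\}.
\end{equation}

\section{The main results}
\label{mr}

Throughout the paper $c$ is a positive absolute constant which may change from line to line, and $a\asymp b$ means $a/c\le b\le ca$. No constant depends on a dimension or on the number of terms. The first theorem solves Problem~\ref{p1}.

\begin{thm}[A given order]
\label{t1}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\{C_n\}$ is a convergence sequence.
\item[(b)] $M<\infty$.
\item[(c)] There is a nuclear operator $Q$ on $\ell^2(J)$ with $\Pi_nG\Pi_n\le Q$ for all $n$.
\end{enumerate}
If they hold then $M^2$ is the least trace of such an operator $Q$. If they fail then some admissible sequence has almost surely unbounded partial sums. In the setting of Problem~\ref{p1} there is then a bounded zero-mean pair $(\bff,\bfg)$, with the given covariance operators, such that $\sup_n\|\hg_n\|=\infty$ almost surely. \fin
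\end{thm}

The next two theorems evaluate $M$, up to an absolute factor, for the best order and for the worst order.

\begin{thm}[The best order]
\label{t2}
We always have $\sigma^2+\cV\le cM^2$. If every $C_n$ has rank one and $\tr C_n$ is non-increasing then
$$
M^2\asymp\sigma^2+\cV .
$$
Hence a sequence of rank one operators can be rearranged into a convergence sequence if and only if $\cV<\infty$. \fin
\end{thm}

\begin{thm}[Every order]
\label{t3}
For operators $C_n$ of arbitrary rank,
$$
M_*\asymp\sigma+\cU .
$$
Every rearrangement of $\{C_n\}$ is a convergence sequence if and only if $\cU<\infty$. \fin
\end{thm}

Together they give a simple test which applies to any order and any ranks.

\begin{cor}
\label{c1}
For $\{C_n\}$ to be a convergence sequence it is necessary that $\sum p_{aj}|L_{aj}|^2<\infty$, and it is sufficient that $\sum p_{aj}|L_{aj}|^{q}<\infty$ for some $q>2$. \fin
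\end{cor}

\section{Structure of the paper}

Section~\ref{pw} describes earlier work and the sources of our methods. Section~\ref{pre} collects some facts about maximal functions and matrices. The two key inequalities are proved in Section~\ref{mi}. Both come from a triangular matrix with prescribed real part. Its fractional powers give the upper bound and its logarithm gives the lower bound. The main results are proved in Section~\ref{sol}. Section~\ref{psp} deals with the choice of coordinates and with Tikhonov regularization, and Section~\ref{he} contains the examples.

\section{Previous work}
\label{pw}

The optimal linear filter in Hilbert space was studied in \cite{fr,hpt} and, with an unbounded generalized inverse, in \cite{ht}. Klebanov, Sprungk and Sullivan \cite{kss} treat it as a linear conditional expectation and prove mean square convergence of truncated and regularized formul{\ae}. For Gaussian pairs the estimates form a martingale and so converge almost surely. See Mandelbaum \cite{man} for the Gaussian theory.

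Suppose $K=\mathbb C$ and $C_n=a_n^2$. Rademacher and Menshov showed that $\sum a_n^2\log^2n<\infty$ is sufficient for convergence. Tandori proved that it is necessary when $|a_n|$ decreases \cite{tan1}, found the exact condition for convergence in every order \cite{tan2}, and reduced the general problem to finiteness of the maximal norm. The classical theory is presented in \cite{ks}. Paszkiewicz \cite{pas} solved the scalar problem for a given order in terms of majorizing measures, and Bednorz \cite{bed} gave a shorter proof. Theorems~\ref{t2} and \ref{t3} are the Hilbert space counterparts of Tandori's two criteria. In Theorem~\ref{t1} a majorizing operator takes the place of the majorizing measure.

The sufficient conditions of Menshov--Rademacher and Tandori remain valid for vector-valued series if one takes $a_n^2=\tr C_n$. See Mikhailets and Murach \cite{mm}. Section~\ref{he} shows that no condition on these traces can be both necessary and sufficient for our problem. We know of no earlier exact criterion in terms of the operators $C_n$ when $K$ is infinite dimensional.

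Several of our tools are borrowed. The link between orthogonal series and triangular truncation goes back to Kwapie\'n and Pe{\l}czy\'nski \cite{kp}, and triangular operators with a prescribed Hermitian part are studied in \cite{gk}. The duality in Lemma~\ref{dual} is that of quantum hypothesis testing \cite{ykl}. Lemma~\ref{up} adapts the sector argument of Helson and Szeg\H{o} \cite{hs}. Lemma~\ref{low} adapts M.~Riesz's proof that a positive function with an integrable conjugate lies in $L\log L$ \cite[Chapter VII]{zyg}. The weights $p_{aj}$ are those of Nussbaum and Szko{\l}a \cite{ns}, for which the first moment of $L$ is a quantum relative entropy. The products of projections in Section~\ref{every} are familiar from sequential decoding \cite{sen}.

\section{Preliminaries}
\label{pre}

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the nuclear and Hilbert--Schmidt norms, and $1_{J'}$ for the coordinate projection onto $J'\subseteq J$. For a square matrix $V$ we put $\re V=(V+V^*)/2$ and $\im V=(V-V^*)/(2\ii)$.

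\subsection{The maximal norm.}

Let $R$ be a Hilbert--Schmidt operator on $\ell^2(J)$ with columns $r_j\in K$. For each orthonormal system $\xi$ the series $R\xi=\sum_j\xi_jr_j$ converges in mean square and $\E[\|R\xi\|^2]=\|R\|_2^2$. Define
$$
M(R)^2=\textstyle\sup_\xi\E[\sup_n\|R\Pi_n\xi\|^2].
$$
We can give $\xi$ zero mean by multiplying it by an independent random sign. Therefore $M=M(S)$.

\begin{lem}
\label{elem}
The maximal norm has the following properties.
\begin{enumerate}
\item[(i)] $\|R\|_2\le M(R)$, and $M(\sum_kR_k)\le\sum_kM(R_k)$ whenever $\sum_kR_k$ converges in Hilbert--Schmidt norm.
\item[(ii)] $M(R1_{J'})\le M(R)$ for all $J'\subseteq J$, and $M(R)$ is the supremum of $M(R1_{J'})$ over finite sets $J'$.
\item[(iii)] If $R^*R\le\sum_kR_k^*R_k$ then $M(R)^2\le\sum_kM(R_k)^2$. \fin
\end{enumerate}
\end{lem}

\pf For fixed $\xi$ and $N$ the expression $\E[\max_{n\le N}\|R\Pi_n\xi\|^2]^{1/2}$ is a seminorm lying between $\|R\Pi_N\|_2$ and $\sqrt N\|R\|_2$. Thus $M(\cdot)$ is a supremum of continuous seminorms, and (i) follows. If $\xi'$ is obtained from $\xi$ by reversing the signs outside $J'$ then $R1_{J'}\Pi_n\xi$ is the average of $R\Pi_n\xi$ and $R\Pi_n\xi'$. This and lower semicontinuity give (ii). For finite $J$ statement (iii) follows from the pointwise inequality $\|R\Pi_n\xi\|^2\le\sum_k\|R_k\Pi_n\xi\|^2$. The general case then follows from (ii). \fin

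\begin{lem}
\label{dual}
Let $J$ be finite and let $G_n=\Pi_nR^*R\Pi_n$ for $n\le\max_jt(j)$. Then
\begin{align*}
M(R)^2&=\max\{\textstyle\sum_n\tr(G_nA_n)\mid A_n\ge0,\ \sum_nA_n\le I\}\\
&=\min\{\tr Q\mid Q\ge G_n\ \mbox{for all}\ n\}.
\end{align*}
Moreover $\sum_kM(R1_{J'_k})^2\le M(R)^2$ for disjoint sets $J'_k\subseteq J$. \fin
\end{lem}

\pf Given $\xi$ let $\nu$ be the first index at which $\|R\Pi_n\xi\|$ is greatest, and put $A_n=\E[\xi\xi^*1_{\{\nu=n\}}]$. Then $\sum_nA_n=I$ and $\E[\max_n\|R\Pi_n\xi\|^2]=\sum_n\tr(G_nA_n)$.

Conversely, given $\{A_n\}$, enlarge $A_1$ so that $\sum_nA_n=I$. Write $A_n=\sum_kz_{nk}z_{nk}^*$, using $m$ vectors in all, and let $\xi=\sqrt m\,z_{nk}$ where the pair $(n,k)$ is chosen uniformly at random. Then $\xi$ is orthonormal and $\E[\max_n\|R\Pi_n\xi\|^2]\ge\sum_n\tr(G_nA_n)$.

The maximum and the minimum are dual semidefinite programs. Both are strictly feasible, and so their values agree and are attained. The last statement follows by compressing an optimal $Q$ to each set $J'_k$. \fin

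\subsection{Triangular matrices with positive real part.}

Let $J$ be finite. A matrix $V$ is called triangular if $V_{jk}=0$ whenever $t(k)>t(j)$, or equivalently if $\Pi_nV=\Pi_nV\Pi_n$ for all $n$. Let $\Delta V$ be the block diagonal part of $V$, which retains the entries with $t(j)=t(k)$. The triangular matrices form an algebra on which $\Delta$ is multiplicative.

For a positive definite matrix $\rho$ let $V_\rho$ be the triangular matrix with entries $2\rho_{jk}$ when $t(k)<t(j)$ and $\rho_{jk}$ when $t(k)=t(j)$. Then $\re V_\rho=\rho$ and $\Delta V_\rho=\Delta\rho$. If $\varphi$ is holomorphic on the open right half-plane then $\varphi(V_\rho)$ is a polynomial in $V_\rho$. It is therefore triangular, with block diagonal part $\varphi(\Delta\rho)$.

\begin{lem}
\label{acc}
Let $V=V_\rho$ and $0<\epsilon\le1$. Then
$$
\re V^{1-\epsilon}\ge\rho^{1-\epsilon},\qquad \re(e^{\pm\ii\pi\epsilon/2}V^{1-\epsilon})\ge0,
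$$
and also $\re\log V\ge\log\rho$ and $\|\im\log V\|\le\pi/2$. \fin
\end{lem}

\pf For $x\ge0$ write $V+x=(\rho+x)^{1/2}(I+\ii B)(\rho+x)^{1/2}$ with $B$ self-adjoint. Then
$$
\re(V+x)^{-1}=(\rho+x)^{-1/2}(I+B^2)^{-1}(\rho+x)^{-1/2}\le(\rho+x)^{-1}.
$$
The case $\epsilon=1$ is trivial. The first and third inequalities now follow from the formul{\ae}
$$
z^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\!\Big(1-\frac{x}{z+x}\Big)x^{\alpha-1}dx,\qquad
\log z=\int_0^\infty\!\Big(\frac1{1+x}-\frac1{z+x}\Big)dx,
$$
where $0<\alpha<1$. The half-plane form of von Neumann's inequality \cite{vn} states that $\re\varphi(V)\ge0$ if $\re V$ is positive definite and $\varphi$ is holomorphic with $\re\varphi\ge0$ on the right half-plane. The choices $\varphi(z)=e^{\pm\ii\pi\epsilon/2}z^{1-\epsilon}$ and $\varphi(z)=\pi/2\pm\ii\log z$ give the other two inequalities. \fin

\subsection{The fidelity.}

We have $\Phi(\tau,RR^*)=\|\tau^{1/2}R\|_1\le(\tr\tau)^{1/2}\|R\|_2$. It follows that $\Phi(\tau,T)$ is increasing and subadditive in $T$. The next lemma rests on the variational formula of Alberti \cite{alb}.

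\begin{lem}
\label{fid}
Let $T_0,\ldots,T_m$ be positive operators on a finite-dimensional space, and suppose that $\sum_k\Phi(\tau,T_k)\le b$ for all $\tau\ge0$ with $\tr\tau=1$. Then
$$
\inf\{\textstyle\sum_k\tr(N_k^{-1}T_k)\mid N_k>0,\ \sum_kN_k\le I\}\le b^2 .
$$
\fin
\end{lem}

\pf The program is convex and strictly feasible. Hence there is a Lagrange multiplier $\tau\ge0$ for which its value equals
$$
\textstyle\sum_k\inf_{N>0}[\tr(N^{-1}T_k)+\tr(\tau N)]-\tr\tau .
$$
If $\tau$ and $T$ are invertible then $N=\tau^{-1/2}(\tau^{1/2}T\tau^{1/2})^{1/2}\tau^{-1/2}$ satisfies $N\tau N=T$, and so $\tr(N^{-1}T)=\tr(\tau N)=\Phi(\tau,T)$. By adding small multiples of $I$ to $\tau$ and $T_k$ we see that each infimum is at most $2\Phi(\tau,T_k)$ in all cases. The value is therefore at most $2b(\tr\tau)^{1/2}-\tr\tau\le b^2$. \fin

\section{The maximal inequalities}
\label{mi}

\subsection{An upper bound.}

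A Gram matrix of order $N$ is at most $N$ times its diagonal. With $\ell=1+\log N$ the next lemma therefore contains the Menshov--Rademacher inequality. Its advantage is that $\ell$ can be far smaller than $\log N$.

\begin{lem}
\label{up}
Let $W$ be a diagonal nuclear operator with positive diagonal entries, and let $\ell\ge1$. If $R^*R\le e^\ell W$ then
$$
M(R)\le5\big(\ell\,\|R\|_2+e^{-\ell}(\tr W)^{1/2}\big).
$$
\fin
\end{lem}

\pf By Lemma~\ref{elem}(ii) we may assume $J$ is finite. Let $\epsilon=1/\ell$ and $W_1=e^\ell W$. The matrix $\rho_0=W_1^{-1/2}R^*RW_1^{-1/2}$ lies between $0$ and $I$. Put $\rho=(1-\eta)\rho_0+\eta I$, where $0<\eta<1$, and let $Y=V_\rho^{1-\epsilon}$ and $B=\re Y$. Lemma~\ref{acc} gives
$$
B\ge\rho^{1-\epsilon}\ge\rho\ge\rho_0,\qquad \pm\im Y\le\cot(\pi\epsilon/2)B .
$$
Hence $\|B^{-1/2}YB^{-1/2}\|\le1/\sin(\pi\epsilon/2)\le\ell$. Since $Y$ is triangular,
$$
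\|B^{1/2}\Pi_nz\|^2=\re\langle Y\Pi_nz,\Pi_nz\rangle=\re\langle Yz,\Pi_nz\rangle\le\ell\,\|B^{1/2}z\|\,\|B^{1/2}\Pi_nz\|
$$
for every vector $z$. Thus $\Pi_nB\Pi_n\le\ell^2B$. As $W_1$ commutes with $\Pi_n$, the matrix $Q=\ell^2W_1^{1/2}BW_1^{1/2}$ dominates every $\Pi_nR^*R\Pi_n$.

It remains to estimate the trace. We have $\Delta B=(\Delta\rho)^{1-\epsilon}$, and so $B_{jj}\le\rho_{jj}^{1-\epsilon}$ by Jensen's inequality. Apply Lemma~\ref{dual}, let $\eta\to0$, and use H\"older's inequality to obtain
$$
M(R)^2\le\ell^2\textstyle\sum_j(W_1)_{jj}^{\epsilon}\|r_j\|^{2-2\epsilon}\le\ell^2(\tr W_1)^\epsilon\|R\|_2^{2-2\epsilon}.
$$
With $w=e^{-\ell}(\tr W)^{1/2}$ this says that $M(R)\le e^{3/2}\ell\,w^\epsilon\|R\|_2^{1-\epsilon}$. Finally $w^\epsilon\|R\|_2^{1-\epsilon}\le\epsilon w+\|R\|_2$. \fin

\subsection{A lower bound.}

\begin{lem}
\label{low}
Let $J$ be finite and suppose that $\Delta(R^*R)\le\delta I$ with $\delta>0$. Then
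$$
\tr[R^*R\,\log^2(I+R^*R/\delta)]\le16\,M(R)^2 .
$$
\fin
\end{lem}

\pf Let $\rho=I+R^*R/\delta$ and $N=\log V_\rho-\log\Delta\rho$. The matrix $N$ is triangular and $\Delta N=0$. By Lemma~\ref{acc},
$$
U=(N-N^*)/(\pi\ii)=(2/\pi)\im\log V_\rho
$$
is a self-adjoint contraction. Apply Lemma~\ref{dual} with $A_n=U(\Pi_n-\Pi_{n-1})U$, where $\Pi_0=0$. Since $\sum_n\Pi_nU(\Pi_n-\Pi_{n-1})=-N^*/(\pi\ii)$ we obtain
$$
M(R)^2\ge\textstyle\sum_n\|R\Pi_nU(\Pi_n-\Pi_{n-1})\|_2^2=\pi^{-2}\|RN^*\|_2^2 .
$$
Put $B=\log\rho$. Then $BR^*R\ge0$, because the two factors are positive and commute. Since $\Delta\rho\le2I$, Lemma~\ref{acc} gives $\re N\ge B-(\log2)I$. Therefore
$$
\pi M(R)\|RB\|_2\ge\re\tr(BR^*RN^*)\ge\|RB\|_2^2-(\log2)\|RB\|_2\|R\|_2 .
$$
Hence $\|RB\|_2\le(\pi+\log2)M(R)\le4M(R)$. \fin

\section{Solution of the general convergence problem}
\label{sol}

\subsection{Convergence in a given order.}

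{\bf Proof of Theorem~\ref{t1}}\quad Suppose (b) holds and take finite sets $J'_k$ increasing to $J$. Lemma~\ref{dual} gives matrices $Q_k\ge1_{J'_k}\Pi_nG\Pi_n1_{J'_k}$, for all $n$, with $\tr Q_k\le M^2$. A subsequence converges in the weak operator topology. Its limit $Q$ dominates every $\Pi_nG\Pi_n$, and $\tr Q\le M^2$ by Fatou's lemma. This proves (c).

Suppose (c) holds. The formula $O_nQ^{1/2}z=S\Pi_nz$ defines contractions $O_n$ on the closure $\mathcal R$ of the range of $Q^{1/2}$. They converge at each point of that range, and hence at each point of $\mathcal R$. For any orthonormal system $\xi$ the random vector $Q^{1/2}\xi$ takes its values in $\mathcal R$, and $S\Pi_n\xi=O_n(Q^{1/2}\xi)$ almost surely. This proves (a). It also shows that $M^2\le\E[\|Q^{1/2}\xi\|^2]=\tr Q$.

Now suppose $M=\infty$. Deleting the first $m$ terms reduces $M$ by at most $\sum_{n\le m}(\tr C_n)^{1/2}$. By Lemma~\ref{elem} we can therefore find integers $0=n_0<n_1<\cdots$ and finite subsets $J'_k$ of the windows $\{j\mid n_{k-1}<t(j)\le n_k\}$ with $M(S1_{J'_k})>k$. Enlarge $J'_k$ until the remainder $J''_k$ of the window satisfies $M(S1_{J''_k})\le\sqrt{n_k}\,\|S1_{J''_k}\|_2\le1/k$.

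Choose an orthonormal system indexed by $J'_k$ whose maximal function $h=\max_n\|S1_{J'_k}\Pi_n\xi\|$ satisfies $\E[h^2]\ge k^2$. Multiply the probability measure by the density $\kappa=(1+h^2)/(1+\E[h^2])$ and divide the system by $\sqrt\kappa$. The new system is orthonormal. Its maximal function is at least $k/2$ on the event $\{h\ge1\}$, and the complement of this event has new probability at most $2/k^2$.

Take these systems to be independent for different $k$, multiply each by its own random sign, and use independent random signs for all remaining indices. The result is a zero-mean orthonormal system indexed by $J$. The maximal function from $J''_k$ exceeds $1$ with probability at most $1/k^2$. By the Borel--Cantelli lemma, almost surely,
$$
\max_{n_{k-1}<n\le n_k}\|S\Pi_n\xi-S\Pi_{n_{k-1}}\xi\|\ge k/2-1
$$
for all large $k$. The partial sums are almost surely unbounded, and (a) fails.

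Finally let the $C_n$ come from a pair $(\bff,\bfg)$. Extend the system $\xi$ associated with its increments to an orthonormal basis for the closed span of the variables $\langle\bff,x\rangle$ and $\langle\bfg,y\rangle$, and expand $\bff$ and $\bfg$ in this basis. Replace $\xi$ by the system just constructed and the other basis elements by independent random signs. All covariance operators are preserved. Since $X_n$ is bounded, the new estimates $X_n\bff$ are the unbounded partial sums found above. To make the pair bounded, change the measure by a density $\kappa$ proportional to $1+\|\bff\|^2+\|\bfg\|^2$, divide the pair by $\sqrt\kappa$, and multiply it by a new random sign. This preserves the zero means, the covariance operators and the divergence. \fin

\subsection{Convergence in the best order.}

We use the following notation in this subsection and the next. Let $S_v=S1_{J_v}$, so that $D_v=S_vS_v^*$. Let $\Lambda$ be the direct sum of the finite matrices $2^vS_v^*S_v$. Vectors belonging to the same term are orthogonal, and so
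\begin{equation}
\label{diag}
\Delta(2^vS_v^*S_v)\le I .
\end{equation}
Let $\Gamma(x)=1_{(e^x,\infty)}(\Lambda)$, so that $T(x)=S\Gamma(x)S^*$. Put $F_0=I-\Gamma(1)$ and $F_k=\Gamma(2^{k-1})-\Gamma(2^k)$ for $k\ge1$. These projections commute with each $1_{J_v}$, and $\sum_kF_k=I$.

\begin{lem}
\label{comp}
Let $\cV'=\sum_v\tr[D_v\log^2(I+2^vD_v)]$. Then $\sigma^2+\cV'\asymp\sigma^2+\cV$. For each $q\ge1$ we also have
\begin{equation}
\label{jen}
\textstyle\sum_v\tr[D_v\log^q(I+2^vD_v)]\le\sum_{a,j}p_{aj}(1+|L_{aj}|)^q .
\end{equation}
\fin
\end{lem}

\pf Note that $\sum p_{aj}=\sigma^2$, and that $\frac12e^{L_{aj}}<2^v\gamma_a\le e^{L_{aj}}$ for $j\in J_v$. Let $z_{vb}$ be orthonormal eigenvectors of $D_v$ for its positive eigenvalues $\beta_{vb}$. Since $D_v\le C$, Jensen's inequality and operator monotonicity of the logarithm give
$$
\langle\log^q(I+2^vC)z_{vb},z_{vb}\rangle\ge\langle\log(I+2^vC)z_{vb},z_{vb}\rangle^q\ge\log^q(1+2^v\beta_{vb}).
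$$
Multiply by $\beta_{vb}$ and sum. The left side becomes $\sum_v\tr[D_v\log^q(I+2^vC)]$, which is at most the right side of (\ref{jen}). This proves (\ref{jen}), and hence $\cV'\le c(\sigma^2+\cV)$.

For the converse we use the inequality
$$
x\log^2(1+y)\le4x\log^2(1+x)+\sqrt y\,\log^2(1+y)\qquad(x,y\ge0),
$$
which is seen by considering the cases $x\ge\sqrt y$ and $x<\sqrt y$. Take $x=2^v\beta_{vb}$ and $y=2^v\gamma_a$, multiply by $2^{-v}|\langle z_{vb},e_a\rangle|^2$, and sum over $a,b,v$. We get
$$
\sum_v\tr[D_v\log^2(I+2^vC)]\le4\cV'+\sum_a\gamma_a\sum_{v\in\mathbb Z}\frac{\log^2(1+2^v\gamma_a)}{(2^v\gamma_a)^{1/2}}\le4\cV'+c\sigma^2 .
$$
Thus the terms of $\cV$ with $L_{aj}\ge0$ contribute at most $c(\sigma^2+\cV')$. For the other terms $L_{aj}^2\le2d_j/\gamma_a$. Since $s_js_j^*\le C$ we have $\sum_ap_{aj}/\gamma_a\le1$, and so these terms contribute at most $2\sum_jd_j=2\sigma^2$. \fin

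\noindent{\bf Proof of Theorem~\ref{t2}}\quad By (\ref{diag}) we can apply Lemma~\ref{low} to $S_v$ with $\delta=2^{-v}$. The last statement of Lemma~\ref{dual}, applied to finite unions of classes, then gives
$$
\cV'\le16\textstyle\sum_vM(S_v)^2\le16M^2 .
$$
Since $\sigma\le M$, the first assertion follows from Lemma~\ref{comp}.

For the reverse inequality we first consider a single class. The matrix $S_v^*S_v$ is the sum of the matrices $(S_vF_k)^*S_vF_k$. The $k$th of these is at most $e^{2^k}2^{-v}1_{J_v}$, and $\tr(2^{-v}1_{J_v})\le2\tr D_v$. Lemmas~\ref{elem}(iii) and \ref{up} give
\begin{align*}
M(S_v)^2&\le c\textstyle\sum_k\big(4^k\|S_vF_k\|_2^2+e^{-2^{k+1}}\tr D_v\big)\\
&\le c\big(\tr D_v+\tr[D_v\log^2(I+2^vD_v)]\big).
\end{align*}
Hence $\sum_vM(S_v)^2\le c(\sigma^2+\cV)$.

Now suppose that the terms have rank one and non-increasing traces. We may identify $j$ with $t(j)$, and the classes are then consecutive intervals. If $n\in J_w$ we have
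$$
S\Pi_n\xi=\textstyle\sum_{v<w}S_v\xi+S_w\Pi_n\xi .
$$
The supremum over $n$ of the norm of the last term has mean square at most $\sum_vM(S_v)^2$. For the first term note that $\sum_v(1+\log^2(2^v\gamma))^{-1}\le c$ for all $\gamma>0$. The Cauchy--Schwarz inequality in each coordinate gives
$$
\textstyle\sup_w\|\sum_{v<w}S_v\xi\|^2\le c\sum_{a,v}(1+\log^2(2^v\gamma_a))\,|\langle S_v\xi,e_a\rangle|^2 .
$$
Since $\E[|\langle S_v\xi,e_a\rangle|^2]=\sum_{j\in J_v}p_{aj}$, the right side has mean at most $c(\sigma^2+\cV)$. Therefore $M^2\le c(\sigma^2+\cV)$.

The last assertion follows from Theorem~\ref{t1}, because $\cV$ does not depend on the order and a summable positive sequence has a non-increasing rearrangement. \fin

\subsection{Convergence in every order.}
\label{every}

In a general order the classes are interlaced and must be treated together.

\begin{lem}
\label{band}
Let $k\ge0$ and $\ell=2^k$, and let $S'=S1_{J'}$ where $J'$ is a union of classes. If $A$ is an operator on $K$ with $\|A\|^2\le4\ell$ then
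$$
M(AS'F_k)\le c\big(\ell\,\|AS'F_k\|_2+\sigma e^{-\ell}\big).
$$
\fin
\end{lem}

\pf Let $W=\sum_v2^{-v}1_{J_v}$ and let $B_u$ be the spectral projection of $C$ for the interval $(2^{-u-1},2^{-u}]$. Then $\tr W\le2\sigma^2$ and $\sum_u2^{-u}\rank B_u\le2\sigma^2$. Write
$$
S'F_k=\textstyle\sum_{m\in\mathbb Z}R_m,\qquad R_m=\sum_{v}B_{v-m}S_vF_k ,
$$
where $v$ runs over the classes in $J'$. For fixed $m$ the summands have orthogonal ranges and act on disjoint sets of coordinates. Since $\|B_{v-m}S_v\|^2\le2^{m-v}$ and $\|S_vF_k\|^2\le e^\ell2^{-v}$ we obtain
$$
R_m^*R_m\le2^mW,\qquad \|R_m\|_2^2\le e^\ell\textstyle\sum_v2^{-v}\rank B_{v-m}\le2\sigma^2e^\ell2^{-m}.
$$
Let $R'$ be the sum of the $R_m$ with $m\le10\ell$ and let $R''$ be the sum of the rest. Lemma~\ref{up}, with $m$ in place of $\ell$, gives
$$
\|R''\|_2\le M(R'')\le c\sigma\textstyle\sum_{m>10\ell}(me^{\ell/2}2^{-m/2}+e^{-m})\le c\sigma e^{-2\ell}.
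$$
Summing a geometric series gives $\|R'z\|\le4\cdot2^{5\ell}\|W^{1/2}z\|$ for all $z$. Therefore $(AR')^*AR'\le e^{12\ell}W$, and Lemma~\ref{up} gives $M(AR')\le c(\ell\|AR'\|_2+\sigma e^{-\ell})$. The result follows because $\|AR'\|_2\le\|AS'F_k\|_2+\|A\|\,\|R''\|_2$ and $M(AR'')\le\|A\|M(R'')$. \fin

\noindent{\bf Proof of Theorem~\ref{t3}}\quad For $\tau\ge0$ with $\tr\tau=1$ put
$$
\varphi_\tau(x)=\Phi(\tau,T(x))=\|\tau^{1/2}S\Gamma(x)\|_1 .
$$
This function is non-increasing. Let $J'$ be a finite union of classes and let $S'=S1_{J'}$.

\smallskip
{\em The upper bound.} Let $T_k=4^kS'F_kS'^*$. These operators act on the finite-dimensional range $K'$ of $S'$, and they vanish for large $k$. For each $\tau$,
$$
\textstyle\sum_k\Phi(\tau,T_k)=\sum_k2^k\|\tau^{1/2}S'F_k\|_1\le\sigma+\sum_{k\ge1}2^k\varphi_\tau(2^{k-1})\le\sigma+4\,\cU .
$$
We may assume $\cU<\infty$. Lemma~\ref{fid} gives positive definite operators $N_k$ on $K'$ with $\sum_kN_k\le I$ and $\sum_k\tr(N_k^{-1}T_k)\le2(\sigma+4\,\cU)^2$. Define $A_k=(\frac12N_k+2^{-k-2}I)^{-1/2}$ on $K'$. Then
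$$
\textstyle\sum_kA_k^{-2}\le I,\qquad A_k^2\le2N_k^{-1},\qquad\|A_k\|^2\le4\cdot2^k .
$$
The first inequality implies that $\|\sum_ky_k\|^2\le\sum_k\|A_ky_k\|^2$ for all $y_k\in K'$. Hence $S'^*S'\le\sum_k(A_kS'F_k)^*A_kS'F_k$. Extend $A_k$ by zero on the orthogonal complement of $K'$. Lemmas~\ref{elem}(iii) and \ref{band} give
$$
M(S')^2\le c\textstyle\sum_k\big(\tr(A_k^2T_k)+\sigma^2e^{-2^{k+1}}\big)\le c(\sigma+\cU)^2 .
$$
This holds for every $J'$ and for every order of the terms. Thus $M_*\le c(\sigma+\cU)$.

\smallskip
{\em The lower bound.} Fix $\tau$ and an integer $N$, and restrict all matrices to $\ell^2(J')$. Only finitely many terms meet $J'$. Give them distinct labels $\theta_n\in(0,1)$ and arrange them in the order of their labels. Let $\Pi(\theta)$ be the coordinate projection onto $\{j\mid\theta_{t(j)}\le\theta\}$ and let $Z$ be the diagonal matrix with entries $\exp(2\pi\ii\theta_{t(j)})$. Direct integration gives
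\begin{equation}
\label{four}
\int_0^1e^{-2\pi\ii m\theta}(\Pi(\theta)-\theta I)\,d\theta=\frac{Z^{-m}}{2\pi\ii m}\qquad(m\ge1).
\end{equation}
Suppose $Y_1,\ldots,Y_N:K\to\ell^2(J')$ satisfy $\sum_mY_mY_m^*\le I$, and let $Y(\theta)=\sum_me^{-2\pi\ii m\theta}Y_m$. Then $\int_0^1YY^*d\theta\le I$. Apply Lemma~\ref{dual} with the $A_n$ equal to the integrals of $YY^*$ over the intervals on which $\Pi(\theta)$ is constant. This gives $\int_0^1\|S'\Pi(\theta)Y(\theta)\|_2^2\,d\theta\le M_*^2$. We also have $\int_0^1\|S'Y(\theta)\|_2^2\,d\theta\le\sigma^2\le M_*^2$. By (\ref{four}),
\begin{equation}
\label{test}
\Big\|\sum_{m=1}^N\frac1mS'Z^{-m}Y_m\Big\|_2\le4\pi M_* .
\end{equation}

We now choose the $Y_m$. Let $\Gamma_m=\Gamma(4\log m)$. The polar decomposition gives contractions $U_m:K\to\ell^2(J')$ with $\tr(\tau^{1/2}S'\Gamma_mU_m)=\|\tau^{1/2}S'\Gamma_m\|_1$. Put
$$
\Theta_m=Z^m\Gamma_mZ^{-m},\quad O_m=(I-\Theta_N)\cdots(I-\Theta_{m+1}),\quad Y_m=O_m\Theta_mZ^mU_m ,
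$$
where $O_N=I$. Each $\Theta_m$ is an orthogonal projection, and so
$$
Y_mY_m^*\le O_m\Theta_mO_m^*=O_mO_m^*-O_{m-1}O_{m-1}^* .
$$
Thus $\sum_mY_mY_m^*\le I$, as required. Furthermore
$$
I-O_m=\textstyle\sum_{k=m+1}^N\Theta_k(I-\Theta_{k-1})\cdots(I-\Theta_{m+1}),
$$
and therefore
\begin{equation}
\label{err}
\|S'Z^{-m}Y_m-S'\Gamma_mU_m\|_2\le\textstyle\sum_{k=m+1}^N\|S'Z^{-m}\Theta_k\|_2 .
\end{equation}

Finally let the labels be independent and uniformly distributed. For $k\ne m$ the average of $Z^{k-m}\Gamma_kZ^{m-k}$ is $\Delta\Gamma_k$. Since $\Gamma_k\le k^{-4}\Lambda$, it follows from (\ref{diag}) that $\Delta\Gamma_k\le k^{-4}I$. Hence the average of $\|S'Z^{-m}\Theta_k\|_2^2$ is at most $\sigma^2k^{-4}$, and the average of the right side of (\ref{err}) is at most $\sigma/m$. The operators $\Gamma_m$ and $U_m$ do not depend on the labels. Averaging (\ref{test}) and (\ref{err}) gives
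$$
\sum_{m=1}^N\frac1m\|\tau^{1/2}S'\Gamma_m\|_1\le\Big\|\sum_{m=1}^N\frac1mS'\Gamma_mU_m\Big\|_2\le4\pi M_*+2\sigma .
$$
Let $J'$ increase to $J$ and then let $N\to\infty$. Since $\varphi_\tau$ is non-increasing,
$$
\int_0^\infty\varphi_\tau(x)\,dx\le4\sum_{m\ge1}\frac{\varphi_\tau(4\log m)}{m}\le cM_* .
$$
Thus $\sigma+\cU\le cM_*$.

\smallskip
{\em The criterion.} If $\cU<\infty$ then every rearrangement is a convergence sequence by Theorem~\ref{t1}. If $\cU=\infty$ then $M_*=\infty$, and this remains true after finitely many terms are deleted. By Lemma~\ref{elem}(ii) we can divide the terms into consecutive finite windows and order the $k$th window so that its maximal norm exceeds $k$. The resulting rearrangement has $M=\infty$, and so it is not a convergence sequence. \fin

\noindent{\bf Proof of Corollary~\ref{c1}}\quad Necessity follows from Theorems~\ref{t1} and \ref{t2}. For sufficiency note that $q\int_0^\infty x^{q-1}\tr T(x)\,dx$ is at most the left side of (\ref{jen}), and so is finite. Since $q>2$ and $\tr T(x)\le\sigma^2$, the Cauchy--Schwarz inequality gives $\cU\le\int_0^\infty(\tr T(x))^{1/2}dx<\infty$. Now apply Theorem~\ref{t3}. \fin

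\section{A practical solution procedure}
\label{psp}

The Karhunen--Lo\`eve coordinates are usually admitted in decreasing order of the eigenvalues $\lambda_j$. Formula (\ref{kl}) and Theorem~\ref{t2} suggest that they should be admitted in decreasing order of $\|\Egf x_j\|^2/\lambda_j$, with the zero values omitted. If any order guarantees almost sure convergence then this one does. Its maximal norm is within an absolute factor of the least possible.

A common alternative to truncation is the Tikhonov estimate
$$
\hg(\alpha)=\Egf(\Eff+\alpha I)^{-1}\bff\qquad(\alpha>0).
$$
A classical square function comparison shows that our criteria apply to it as well.

\begin{lem}
Let $P_n$ be the spectral projection of $\Eff$ for $(2^{-n},\infty)$. Then $\hg(\alpha)$ converges almost surely as $\alpha\downarrow0$, for every pair with the given covariance operators, if and only if the corresponding $\{C_n\}$ is a convergence sequence. \fin
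\end{lem}

\pf The random vectors $\boldsymbol{w}_j=\lambda_j^{-1}\langle\bff,x_j\rangle\Egf x_j$ are orthogonal in $L^2(\Omega,K)$, and $\sum_j\E[\|\boldsymbol{w}_j\|^2]=\sigma^2$. For $\alpha\in I_n=[2^{-n-1},2^{-n}]$ put
$$
\bfr_n(\alpha)=\hg(\alpha)-\hg_n=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\alpha}-1_{\{\lambda_j>2^{-n}\}}\Big)\boldsymbol{w}_j .
$$
On $I_n$ the coefficient of $\boldsymbol{w}_j$, and $2^{-n}$ times its derivative, are both at most $c\min(2^n\lambda_j,2^{-n}/\lambda_j)$ in modulus. For each realization
$$
\sup_{I_n}\|\bfr_n\|^2\le2\|\bfr_n(2^{-n})\|^2+2^{-n}\int_{I_n}\|\bfr_n'(\alpha)\|^2d\alpha .
$$
Taking means and summing over $n$ gives $\sum_n\E[\sup_{I_n}\|\bfr_n\|^2]\le c\sigma^2$. Hence $\sup_{I_n}\|\bfr_n\|\to0$ almost surely, and Theorem~\ref{t1} completes the proof. \fin

\section{Two hypothetical examples}
\label{he}

Given vectors $s_j\in K$ with $\sum_j\|s_j\|^2<\infty$ and a zero-mean orthonormal system $\xi$, let
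$$
\bff=(2^{-j}\xi_j)_{j\in\mathbb N}\in\ell^2,\qquad\bfg=\textstyle\sum_j\xi_js_j .
$$
The Karhunen--Lo\`eve estimates are $\hg_n=\sum_{j\le n}\xi_js_j$. As in the example of \cite{ht}, there is no noise and the mean square error $\sum_{j>n}\|s_j\|^2$ tends to zero.

\begin{exa}\rm
Let $K=\bigoplus_k\mathbb C^{r_k}$ and let $\epsilon_k>0$ be summable. In the $k$th summand take any $N_k$ vectors of equal length with $\sum s_js_j^*=(\epsilon_k/r_k)I$. One choice is given by the scaled columns of the first $r_k$ rows of the discrete Fourier matrix of order $N_k$. Here $d_j=\epsilon_k/N_k$ and $\gamma_a=\epsilon_k/r_k$, and so
$$
\cV=\textstyle\sum_k\epsilon_k\log^2(N_k/r_k).
$$
The Gram matrix of the $k$th block is at most $N_k/r_k$ times its diagonal. Lemmas~\ref{up} and \ref{elem}(iii) give $M_*^2\le c(\sigma^2+\cV)$. Thus, whatever the order, convergence is guaranteed if and only if $\cV<\infty$. Only the oversampling ratios $N_k/r_k$ matter.

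Take $\epsilon_k=k^{-4}$ and $N_k=2^{k^2}$, and list the blocks in turn. If $N_k/r_k=2^k$ then the estimates converge almost surely for every $\xi$, although the Menshov--Rademacher condition fails. If $r_k=1$ then they are almost surely unbounded for some $\xi$. The two problems have the same operator $\Eff$ and the same mean square error for every $n$. \fin
\end{exa}

\begin{exa}\rm
Let $y_k\in K$ with $2^{-k}\le\|y_k\|\le1$ for $k\ge1$, and let $N_k=2^{2^k}$. Form the sequence $\{s_j\}$ by listing $N_k$ copies of $2^{-k}N_k^{-1/2}y_k$ for each $k$ in turn. The squared lengths fall by a factor of at least four from one group to the next, and so each group is a separate class. For this class $D_v=4^{-k}y_ky_k^*$, and the non-zero eigenvalue $e^{b_k}$ of $2^vD_v$ lies in $(N_k/2,N_k]$. Therefore $\cV'\asymp\sum_k\|y_k\|^2$. By Theorem~\ref{t2}, convergence in the given order is guaranteed if and only if
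$$
\textstyle\sum_k\|y_k\|^2<\infty .
$$
Next, $\Phi(\tau,T(x))$ lies between the maximum and the sum of the numbers $2^{-k}\|\tau^{1/2}y_k\|$ with $b_k>x$. If we put $b_0=0$ then $b_k\asymp b_k-b_{k-1}\asymp2^k$. Hence
$$
\cU\asymp\sup_{\tr\tau=1}\sum_k\|\tau^{1/2}y_k\|\asymp\sup_{\|z\|=1}\sum_k|\langle y_k,z\rangle| .
$$
For the second comparison take $\tau=zz^*$ in one direction, and average over a Gaussian vector $z$ with covariance $\tau$ in the other. By Theorem~\ref{t3}, convergence in every order is guaranteed if and only if $\sum_ky_k$ converges unconditionally in $K$.

When $\|y_k\|=1/k$ the given order always succeeds. Every order succeeds if the $y_k$ are orthogonal, but some order fails if they are parallel. \fin
\end{exa}

\section{Conclusions and future research}

Each pair of covariance operators falls into one of two cases. Either the truncated optimal linear estimates converge almost surely for every distribution, with a square-integrable maximal function, or they are almost surely unbounded for some bounded distribution. A nuclear majorant decides the case for a given order, the quantity $\cV$ decides it for the best order of rank one terms, and the quantity $\cU$ decides it for all orders at once. When $\cV<\infty$ and $\cU=\infty$ the answer can depend on the order, and for a general order our criterion is then the semidefinite condition of Theorem~\ref{t1}. We do not know whether that condition has a local geometric form like the scalar condition of Paszkiewicz.

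\begin{thebibliography}{99}

\bibitem{alb} P. M. Alberti, A note on the transition probability over $C^*$-algebras, {\em Lett. Math. Phys.} {\bf 7} (1983) 25--32.

\bibitem{bed} W. Bednorz, The complete characterization of a.s. convergence of orthogonal series, {\em Ann. Probab.} {\bf 41} (2013) 1055--1071.

\bibitem{fr} V. N. Fomin and M. V. Ruzhansky, Abstract optimal linear filtering, {\em SIAM J. Control Optim.} {\bf 38} (2000) 1334--1352.

\bibitem{gk} I. C. Gohberg and M. G. Krein, {\em Theory and Applications of Volterra Operators in Hilbert Space}, Amer. Math. Soc., 1970.

\bibitem{hs} H. Helson and G. Szeg\H{o}, A problem in prediction theory, {\em Ann. Mat. Pura Appl.} {\bf 51} (1960) 107--138.

\bibitem{hpt} P. G. Howlett, C. E. M. Pearce and A. P. Torokhti, An optimal linear filter for random signals with realisations in a separable Hilbert space, {\em ANZIAM J.} {\bf 44} (2003) 485--500.

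\bibitem{ht} P. Howlett and A. Torokhti, An optimal linear filter for estimation of random functions in Hilbert space, arXiv:2008.12485 (2020).

\bibitem{ks} B. S. Kashin and A. A. Saakyan, {\em Orthogonal Series}, Amer. Math. Soc., 1989.

\bibitem{kss} I. Klebanov, B. Sprungk and T. J. Sullivan, The linear conditional expectation in Hilbert space, {\em Bernoulli} {\bf 27} (2021) 2267--2299.

\bibitem{kp} S. Kwapie\'n and A. Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications, {\em Studia Math.} {\bf 34} (1970) 43--68.

\bibitem{man} A. Mandelbaum, Linear estimators and measurable linear transformations on a Hilbert space, {\em Z. Wahrsch. Verw. Gebiete} {\bf 65} (1984) 385--397.

\bibitem{mm} V. A. Mikhailets and A. A. Murach, General forms of the Menshov--Rademacher, Orlicz, and Tandori theorems on orthogonal series, {\em Methods Funct. Anal. Topology} {\bf 17} (2011) 330--340.

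\bibitem{vn} J. von Neumann, Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes, {\em Math. Nachr.} {\bf 4} (1951) 258--281.

\bibitem{ns} M. Nussbaum and A. Szko{\l}a, The Chernoff lower bound for symmetric quantum hypothesis testing, {\em Ann. Statist.} {\bf 37} (2009) 1040--1057.

\bibitem{pas} A. Paszkiewicz, A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures, {\em Invent. Math.} {\bf 180} (2010) 55--110.

\bibitem{sen} P. Sen, Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding, arXiv:1109.0802 (2011).

\bibitem{tan1} K. Tandori, \"Uber die orthogonalen Funktionen I, {\em Acta Sci. Math. (Szeged)} {\bf 18} (1957) 57--130.

\bibitem{tan2} K. Tandori, \"Uber die orthogonalen Funktionen X (unbedingte Konvergenz), {\em Acta Sci. Math. (Szeged)} {\bf 23} (1962) 185--221.

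\bibitem{ykl} H. P. Yuen, R. S. Kennedy and M. Lax, Optimum testing of multiple hypotheses in quantum detection theory, {\em IEEE Trans. Inform. Theory} {\bf 21} (1975) 125--134.

\bibitem{zyg} A. Zygmund, {\em Trigonometric Series}, 2nd edition, Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
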